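# On the least cost to move in threshold descent for quasi-equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the cost to move can be if every trajectory of the threshold descent method is to solve a quasi-equilibrium problem without compactness. For convex objectives with bounded sublevel sets on a separable Banach space, under a mild regularity assumption, we give a necessary and sufficient condition for all trajectories to be minimizing, whatever the thresholds and the balanced, densely spanning set of moves. In infinite dimension, a cost of order $o(t)$ has this property for some such objective if and only if it dominates the modulus of smoothness of an equivalent norm. This characterizes superreflexivity and martingale type. For nonconvex problems in reflexive spaces, with reversible moves and an operator of class $(S)_+$, we prove that the approximate equilibria, if bounded, accumulate in norm at solutions.

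**Key words:** Quasi-equilibrium problems; threshold descent method; cost to move; Brezis pseudomonotonicity; modulus of smoothness; martingale type

**MSC:** 90C33, 65K05, 46B20, 47H05

## 1 Introduction

In a quasi-equilibrium problem one looks for a state of a system from which no feasible move is profitable, the feasible moves being dependent on the state. The threshold descent method of Konnov [12] and of Bianchi, Konnov and Pini [3] accepts any move whose profit exceeds a threshold, and lowers the threshold when no such move is left. When the profit is the decrease of an objective $\mu$ minus a cost to move, two kinds of results are proved in [3]. The method has limit points if $\mu$ has compact sublevel sets. In a complete metric space it converges if the cost satisfies the triangle inequality and, together with the variation of $\mu$, controls the distance.

In an infinite-dimensional Banach space both requirements are severe. A continuous function on the whole space never has all its sublevel sets compact. A nonzero cost $\omega(\|y-x\|)$ satisfying the triangle inequality is at least of first order at zero, so it can stop the system far from the critical points of $\mu$ (see [1] on high and low costs to move). We therefore ask which costs of order $o(t)$ still make the method converge.

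We answer this question for reversible moves, that is, for feasible sets $x+S$ with $S$ balanced and densely spanning. Let the space be separable, and let $\mu$ be convex and regular in the sense of Definition 2. Theorem 2 shows that all trajectories are minimizing, for all such $S$ and all thresholds, if and only if the cost dominates the growth of $\mu$ along the tangent hyperplanes at those non-optimal points where $\mu'$ is weak\* close to zero.

In infinite dimension this condition constrains the space itself. It can hold only if $\omega$ dominates the modulus of smoothness of an equivalent norm, and in that case it holds for the square of this norm (Theorem 3). Thus a cost of order $o(t)$ can work exactly in superreflexive spaces, and the cost $t^q$ exactly in spaces of martingale type $q$. In all other cases *every* regular objective admits a trajectory whose approximate equilibria have no limit point.

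The mechanism behind convergence does not need convexity. Every earlier move was more profitable than the current threshold, whereas its reverse is not. For bounded sequences of approximate equilibria, these two facts yield the limit inequality in the definition of Brezis pseudomonotonicity [4], with respect to the weak topology (Theorem 1).

Testing the current point against the earlier moves is an idea of Jones [11], from projection pursuit in Hilbert spaces. It has been developed for greedy algorithms in Banach spaces and for convex minimization (see [5, 8, 16], the survey [17], and [2] for recent rates). The closest positive result is due to Temlyakov [16], who minimizes uniformly smooth convex functions with step lengths computed from a majorant of the modulus of smoothness. The sufficiency half of Theorem 2 is a localized counterpart of that result. Divergence of greedy algorithms in a specially constructed smooth space is shown in [14], and the idea of passing through infinitely many directions with a summable loss appears in [9]. Our main contribution is the converse half, which holds for every regular objective on every separable space and matches the sufficient condition exactly.

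Section 2 treats general quasi-equilibrium problems with reversible moves. Section 3 contains the criterion and its geometric consequences. In Section 4 we consider relative optimization problems.

## 2 Threshold descent with reversible moves

Let $(X,d)$ be a metric space, let $D:X\rightrightarrows X$ satisfy $x\in D(x)$ for all $x$, and let $F:\mathrm{gr}(D)\to\mathbb R$. We study the problem

$$\text{find } x\in X:\quad F(x,y)\ge 0\quad \forall y\in D(x). \tag{QEP}$$

A sequence $\{u_k\}$ is *feasible* if $u_{k+1}\in D(u_k)$ for all $k$. The method of [3, 12] is the following.

**Method (TDM).** Choose $x_0\in X$ and thresholds $\delta_l\searrow0$. Put $z_0=x_0$, $k=0$, $l=1$.

*Step 1:* While some $y\in D(z_k)$ satisfies $F(z_k,y)<-\delta_l$, take any such $y$ as $z_{k+1}$ and increase $k$ by one.

*Step 2:* Put $x_l=z_k$ and $k(l)=k$, increase $l$ by one and return to Step 1.

A realization of the method will be called a *run*, and its part with a fixed $l$ a *stage*. If stage $l$ ends, then

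$$F(z_k,z_{k+1})<-\delta_l\le F(x_l,y)\qquad \forall k<k(l),\ \forall y\in D(x_l). \tag{1}$$

We use two conditions involving a function $c:\mathrm{gr}(D)\to[0,+\infty)$.

**(A1)** Along every feasible sequence, the partial sums of $\sum_k\big(F(u_k,u_{k+1})-c(u_k,u_{k+1})\big)$ are bounded from below.

**(A2)** There are $L\ge0$ and $\Phi:X\times X\to\mathbb R$, vanishing on the diagonal, such that for all points $x,y,z$ of the run with $y\in D(x)$,
$$\inf_{z'\in D(z)}F(z,z')\le \Phi(z,x)-\Phi(z,y)+Lc(x,y).$$

**Lemma 1.** *Under* (A1) *and* (A2) *every stage ends, and there is a nonincreasing sequence $\varepsilon_n\to0$ such that*
$$\Phi(x_l,z_n)\ge-\varepsilon_n\qquad\text{whenever } n\le k(l).$$

*Proof.* By (A1), the nonnegative series $\sum_k c(z_k,z_{k+1})$ and $\sum_k(-F(z_k,z_{k+1}))$ converge. In particular no stage is infinite. For $k<k(l)$, (1) and (A2) give
$$F(z_k,z_{k+1})\le\Phi(x_l,z_k)-\Phi(x_l,z_{k+1})+Lc(z_k,z_{k+1}).$$
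Sum over $n\le k<k(l)$ and put $\varepsilon_n=\sum_{k\ge n}\big(Lc(z_k,z_{k+1})-F(z_k,z_{k+1})\big)$. □

Let us comment on the two conditions. For $c=0$, (A1) is condition (C1) of [3]. If $c\ge d$ and $F(z,z)=0$, then (A2) holds for any $D$ with $\Phi=-d$, and Lemma 1 says that the run is a Cauchy sequence. This is the regime of first-order costs.

In a Banach space one can instead take
$$\Phi(z,x)=\langle Az,x-z\rangle,\qquad A:X\to X^*. \tag{2}$$
Now (A2) expresses reversibility. It holds if the move $x-y$ is feasible at $z$ and $F(z,z+x-y)\le\langle Az,x-y\rangle+Lc(x,y)$. The function $c$ has only to absorb a linearization error.

**Definition 1.** An operator $A:X\to X^*$ is *of class $(S)_+$* if
$$u_j\rightharpoonup u,\qquad \limsup_j\,\langle Au_j,u_j-u\rangle\le0 \tag{3}$$
imply $u_j\to u$. It is *Brezis pseudomonotone* if (3) implies $\langle Au,u-y\rangle\le\liminf_j\langle Au_j,u_j-y\rangle$ for all $y\in X$.

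**Theorem 1.** *Let $X$ be a reflexive Banach space and let $A$ be bounded on bounded sets. Consider a run for which* (A1) *and* (A2) *hold with $\Phi$ as in* (2)*, and for which $\{x_l\}$ is bounded. Then:*

i. *every weakly convergent subsequence of $\{x_l\}$ satisfies* (3)*;*

ii. *if $A$ is of class $(S)_+$, $D$ is lower semicontinuous and $F$ is upper semicontinuous, both in norm, then $\{x_l\}$ is relatively compact in norm and its limit points solve* (QEP)*;*

iii. *if $A$ is Brezis pseudomonotone, $D(x)=x+S$ and $F(x,x+v)=\langle Ax,v\rangle+h(v)$ for some $h:S\to\mathbb R$, then the weak limit points of $\{x_l\}$ solve* (QEP)*.*

*Proof.* If the run makes finitely many moves, everything follows from (1). Otherwise $k(l)\to\infty$. Let $x_l\rightharpoonup\bar x$ along a subsequence, to which all limits below refer.

i. Fix $N$. If $y$ is a convex combination of points $z_n$ with $n\ge N$, Lemma 1 gives $\langle Ax_l,x_l-y\rangle\le\varepsilon_N$ for large $l$. By Mazur's theorem $\bar x$ is a norm limit of such points $y$. Since $\{Ax_l\}$ is bounded, $\limsup\langle Ax_l,x_l-\bar x\rangle\le\varepsilon_N$. Let $N\to\infty$.

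ii. By i., weakly convergent subsequences converge in norm, which gives relative compactness. If $y\in D(\bar x)$, along a further subsequence there are $y_l\in D(x_l)$ with $y_l\to y$. By (1), $F(\bar x,y)\ge\limsup F(x_l,y_l)\ge0$.

iii. For $v\in S$, pseudomonotonicity, i. and (1) give
$$-\langle A\bar x,v\rangle\le\liminf\big(\langle Ax_l,x_l-\bar x\rangle-\langle Ax_l,v\rangle\big)\le h(v).\qquad\square$$

## 3 The least cost to move

In this section $X$ is a separable real Banach space.

**Definition 2.**

- A *cost* is a function $\omega:[0,+\infty)\to[0,+\infty)$ such that $\omega(0)=0$ and $\omega(t)/t$ is nondecreasing and tends to $0$ as $t\searrow0$. We allow $\omega\equiv0$.
- A *set of moves* is a set $S\subseteq X$ with dense linear span such that $tS\subseteq S$ for $|t|\le1$.
- A function $\mu:X\to\mathbb R$ is *regular* if it is convex, bounded on bounded sets and Gâteaux differentiable, has bounded sublevel sets, and satisfies, for each fixed $v$,
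$$\mu(x+tv)=\mu(x)+t\langle\mu'(x),v\rangle+o(t)$$
uniformly for $x$ in bounded sets.

A cost is nondecreasing and satisfies $C\omega(t)\le\omega(Ct)$ for $C\ge1$. A regular function is bounded from below and Lipschitz on bounded sets. Every separable space carries one, namely the square of an equivalent uniformly Gâteaux differentiable norm (see [6, Chapter II]).

We consider (QEP) with
$$D(x)=x+S,\qquad F(x,y)=\omega(\|y-x\|)+\mu(y)-\mu(x). \tag{4}$$
At a solution $\mu'$ vanishes on $S$, so the solutions are exactly the minimizers of $\mu$. Every stage of (TDM) ends, since $\mu$ is bounded from below.

**Definition 3.** The cost $\omega$ is *sufficient for $\mu$* if $\mu(x_l)\to\inf\mu$ for every set of moves, every starting point, every sequence of thresholds and every run of (TDM) for (4).

### 3.1 A necessary and sufficient condition

We need two lemmas. The first is a consequence of a theorem of Johnson and Rosenthal.

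**Lemma 2.** *Let $\psi_n\to0$ weak\* in $X^*$, with $\inf_n\|\psi_n\|>0$. After passing to a subsequence, the subspace*
$$Z=\{x\in X:\ \langle\psi_n,x\rangle=0\text{ for all large }n\}$$
*is dense in $X$.*

*Proof.* By [10, Theorem III.1], such a sequence in the dual of a separable space has a weak\*-basic subsequence. This means that there are biorthogonal vectors $e_n\in X$ such that every $\psi$ in the weak\*-closed span of the subsequence is the weak\* sum of $\sum_n\langle\psi,e_n\rangle\psi_n$. A functional vanishing on $Z$ vanishes on $\bigcap_n\ker\psi_n$, so it belongs to that span. It also vanishes at every $e_n$, hence it is zero. □

The second lemma is the main construction. It joins a point $a$ to a lower point $b$ by short descending moves, none of which is of much use once $b$ has been reached.

**Lemma 3.** *Let $X$ be infinite-dimensional, let $\mu$ be regular with $\mu(0)=0$, and let $a\in X$ and $\varepsilon_0>0$. There are $K,r>0$, depending only on these data, with the following property. Suppose that $b,w\in X$ satisfy*
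$$0\le\mu(b)\le\mu(a)-3\varepsilon_0,\qquad \langle\mu'(b),a\rangle=\langle\mu'(b),w\rangle=0,\qquad\|w\|\le r,$$
*and that $\beta:=\mu(b+w)-\mu(b)>0$. Then there is a finite chain $a=a_0,a_1,\dots,a_M=b$ whose steps $v_i=a_{i+1}-a_i$ satisfy*

i. $\mu(a_i)-\mu(a_{i+1})\ge4\beta$*;*

ii. $\|v_i\|\le K\|w\|$*;*

iii. $\mu(b+tv_i)\ge\mu(b)-\beta$ *for all $t\in\mathbb R$.*

*Proof.* Let $R\ge1$ bound the norm on $\{\mu\le\mu(a)\}$, and let $L$ be a Lipschitz constant of $\mu$ on the ball of radius $8R$. Take $r\le1$ and put
$$\varepsilon=\frac{\mu(a)-\mu(b)}3\ge\varepsilon_0,\qquad e=\frac w{\|w\|},\qquad\sigma=\frac\beta{\|w\|}\le L.$$

*Two hyperplanes.* Let $\psi=\mu'(b)$ and $\tilde\psi=\mu'(b+w)$. By convexity $\theta:=\beta/\langle\tilde\psi,w\rangle\in(0,1]$. The functional $\chi=(1-\theta)\psi+\theta\tilde\psi$ satisfies $\|\chi\|\le L$ and $\langle\chi,e\rangle=\sigma$. Combining the gradient inequalities at $b$ and at $b+w$ with weights $1-\theta$ and $\theta$, we get
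$$\mu(b+v)\ge\mu(b)+\langle\chi,v\rangle-\beta\qquad\forall v\in X.$$
Hence iii. holds for every step lying in $\ker\psi\cup\ker\chi$.

*Parameters.* Put
$$N=\Big\lfloor\frac{\varepsilon}{16\beta}\Big\rfloor,\qquad\tau=\frac\varepsilon{4N},\qquad h=\frac{\langle\chi,b\rangle}{N\sigma}.$$
If $Lr\le\varepsilon_0/16$, then $N\ge1$ and $N\ge\varepsilon/(32\beta)$. Therefore
$$4\beta\le\tau\le8\beta\le 8L\|w\|,\qquad\frac1N\le\frac{32L}{\varepsilon_0}\|w\|,\qquad|h|\le\frac{32LR}{\varepsilon_0}\|w\|. \tag{5}$$
Decreasing $r$, we also have $|h|\le\min\{1,\varepsilon_0/L\}$.

Choose a unit vector $g$ annihilated by $\psi$, by $\chi$, and by a norming functional of each of $a$ and $e$. For $y\in\{a/\|a\|,e\}$ and $t\in[0,1]$,
$$1\ge\|(1-t)y+tg\|\ge\max\{1-t,\,2t-1\}\ge\tfrac13.$$

*The first $4N$ steps.* Define centres $o_i$ and directions $g_i$ as follows:

- for $0\le j\le N$, let $o_j=0$ and $g_j=(1-\frac jN)\frac a{\|a\|}+\frac jNg$;
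- for $N\le i\le3N$, let $g_i=g$, with $o_{N+2j}=\frac jNb$ and $o_{N+2j+1}=\frac jNb+he$;
- for $0\le j\le N$, let $o_{3N+j}=b$ and $g_{3N+j}=(1-\frac jN)g+\frac jNe$.

We have $\mu(o_i)\le\mu(b)+\varepsilon$, whereas the levels $\alpha_i=\mu(a)-i\tau$, $0\le i\le4N$, are at least $\mu(b)+2\varepsilon$. So there is a unique $\lambda_i>0$ such that
$$a_i=o_i+\lambda_ig_i\quad\text{satisfies}\quad\mu(a_i)=\alpha_i.$$
Here $a_0=a$, and $\lambda_i\le6R$ because $\|a_i\|,\|o_i\|\le R$. Property i. follows from (5).

The steps of the first and third groups lie in $\ker\psi$. Up to a multiple of $g$, a step of the second group is either $he\in\ker\psi$ or $b/N-he\in\ker\chi$. This gives iii.

To prove ii., let $i,i'$ be adjacent indices, named so that $\lambda_i\le\lambda_{i'}$. The convex function $\lambda\mapsto\mu(o_i+\lambda g_i)$ rises by at least $\varepsilon_0$ on $[0,\lambda_i]$, so its slope beyond $\lambda_i$ is at least $\varepsilon_0/(6R)$. Thus
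$$\alpha_i+\frac{\varepsilon_0}{6R}(\lambda_{i'}-\lambda_i)\le\mu(o_i+\lambda_{i'}g_i)\le\alpha_{i'}+L\big(\|o_i-o_{i'}\|+6R\|g_i-g_{i'}\|\big).$$
Moreover $|\alpha_i-\alpha_{i'}|=\tau$, $\|o_i-o_{i'}\|\le|h|+R/N$ and $\|g_i-g_{i'}\|\le2/N$. By (5), both $\lambda_{i'}-\lambda_i$ and $\|a_i-a_{i'}\|$ are at most $\|w\|$ times a constant depending only on $L$, $R$ and $\varepsilon_0$.

*The last $8N$ steps.* The point $a_{4N}$ lies on the ray $b+\mathbb R_+e$, at the level $\mu(b)+8N\tau$. The function $\phi(\lambda)=\mu(b+\lambda e)-\mu(b)$ is convex, with $\phi(0)=0$ and $\phi(\|w\|)=\beta$. Hence $\phi\le\beta$ on $[0,\|w\|]$, while for $\lambda\ge\|w\|$ its slope is at least $\sigma$ and $\phi(\lambda)\ge\sigma\lambda$.

Descend along the ray through the points where $\phi=j\tau$, for $j=8N-1,\dots,1$, and then go to $b$. Each step lowers $\mu$ by $\tau$, lies in $\ker\psi$, and has length at most $\tau/\sigma\le8\|w\|$. □

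**Theorem 2.** *Let $X$ be separable, $\mu$ regular and $\omega$ a cost. The following are equivalent:*

a. *$\omega$ is sufficient for $\mu$;*

b. *for every $\gamma>\inf\mu$ there are $C,\eta>0$ and a weak\* neighbourhood $W$ of $0\in X^*$ such that*
$$\mu(x+w)-\mu(x)\le\omega(C\|w\|) \tag{6}$$
*whenever $\gamma<\mu(x)<\gamma+\eta$, $\ \mu'(x)\in W$, $\ \langle\mu'(x),w\rangle=0$ and $\|w\|\le\eta$.*

*If* b. *fails, there are a compact set of moves, thresholds and a run such that $\lim_l\mu(x_l)>\inf\mu$ and $\{x_l\}$ has no limit point in norm.*

*Proof.* **b. implies a.** Suppose that a run has $\gamma:=\lim_l\mu(x_l)>\inf\mu$. After a translation and the addition of a constant, $\mu(0)=0<\gamma$. Put $\psi_l=\mu'(x_l)$, and let $R$ and $L$ bound $\|z_k\|$ and $\|\psi_l\|$. By convexity,
$$\gamma\le\langle\psi_l,x_l\rangle\le LR. \tag{7}$$

For $v\in S$ and $0<t\le1$, (1) gives $-\delta_l\le t\langle\psi_l,\pm v\rangle+o(t)$, with $o(t)$ uniform in $l$. So $\langle\psi_l,v\rangle\to0$, and therefore $\psi_l\to0$ weak\*. If $\mu(x_l)=\gamma$ for some $l$, no further move is made and $\psi_l=0$, against (7). Hence (6) applies at $x=x_l$ for all large $l$.

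Fix such an $l$. Let $v=z_{k+1}-z_k$ with $k<k(l)$ and $\langle\psi_l,v\rangle>0$, and write
$$v=sx_l+w,\qquad s=\frac{\langle\psi_l,v\rangle}{\langle\psi_l,x_l\rangle}.$$
Then $\langle\psi_l,w\rangle=0$, $s\le L\|v\|/\gamma$, $\|w\|\le(1+LR/\gamma)\|v\|$ and $\|v\|\le2R$. So there is $t\in(0,1]$, independent of $k$ and $l$, such that
$$2ts\le1,\qquad2t\|w\|\le\eta,\qquad2tC\|w\|\le\|v\|.$$
By convexity and (6),
$$\mu(x_l-tv)\le\tfrac12\mu(x_l-2tw)+\tfrac12\mu\big((1-2ts)x_l\big)\le\mu(x_l)+\tfrac12\omega(\|v\|)-ts\gamma.$$
Since $-tv\in S$, the two inequalities in (1) yield
$$ts\gamma\le\delta_l+2\omega(\|v\|)\le2\big(\mu(z_k)-\mu(z_{k+1})\big).$$
Thus, with $C'=2LR/(t\gamma)$,
$$\langle\psi_l,z_{k+1}-z_k\rangle\le C'\big(\mu(z_k)-\mu(z_{k+1})\big).$$
This also holds when the left-hand side is not positive. Summing over $n\le k<k(l)$ and using (7), we obtain
$$\gamma\le\langle\psi_l,z_n\rangle+C'\big(\mu(z_n)-\gamma\big).$$
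Letting $l\to\infty$ and then $n\to\infty$ gives $\gamma\le0$, a contradiction.

**Construction when b. fails.** Let b. fail at $\gamma$, and normalize again so that $\mu(0)=0<\gamma$. The weak\* topology is metrizable on bounded sets. Hence there are $b_n,w_n$ such that $\psi_n=\mu'(b_n)\to0$ weak\* and
$$\gamma<\mu(b_n)<\gamma+\tfrac1n,\qquad\langle\psi_n,w_n\rangle=0,\qquad\|w_n\|\le\tfrac1n,$$
$$\beta_n:=\mu(b_n+w_n)-\mu(b_n)>\omega(n\|w_n\|).$$
The points $b_n$ are bounded, so $\beta_n\to0$. Since $\langle\psi_n,b_n\rangle\ge\gamma$, we have $\inf_n\|\psi_n\|>0$, and in particular $X$ is infinite-dimensional. From now on $n$ ranges over the subsequence given by Lemma 2, and $Z$ is the corresponding dense subspace.

Take a dense sequence $\{\xi_l\}\subset Z$ and a point $x_0\in Z$ with $\mu(x_0)>\gamma$. Let $L\ge1$ be a Lipschitz constant of $\mu$ on the set of points within distance $1$ of $\{\mu\le\mu(x_0)\}$. Put $\delta_0=1$ and $V_0=\emptyset$.

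Suppose we have defined $x_{l-1}\in Z$ with $\gamma<\mu(x_{l-1})\le\mu(x_0)$, a number $\delta_{l-1}>0$ and a finite set $V_{l-1}\subset Z$. Let $\zeta_l$ be a positive multiple of $\xi_l$ of norm at most $\delta_{l-1}/L$. Let $K,r$ be given by Lemma 3 for $a=x_{l-1}$ and $\varepsilon_0=(\mu(a)-\gamma)/4$. Choose $n=n_l\ge\max\{l,2K\}$ so large that $\psi_n$ vanishes on $V_{l-1}\cup\{a,\zeta_l\}$ and
$$\mu(b_n)\le\gamma+\varepsilon_0,\qquad\|w_n\|\le r,\qquad2K\|w_n\|\le\frac{\delta_{l-1}}L,\qquad\delta_l:=2\beta_n\le\frac{\delta_{l-1}}2.$$

Lemma 3 gives a chain from $x_{l-1}$ to $b_n$. Replace its points, except the first, by nearby points of $Z$, and call the new endpoint $x_l$. If the perturbation is small enough, then $\mu(x_l)>\gamma$, and every step $v$ of the new chain lowers $\mu$ by more than $3\beta_n$, has norm at most $2K\|w_n\|$, and satisfies
$$\mu(x_l+tv)\ge\mu(x_l)-\delta_l\qquad(|t|\le1). \tag{8}$$
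By the gradient inequality at $b_n$, we can also ensure that
$$\mu(y)\ge\mu(x_l)+\langle\psi_{n_l},y-x_l\rangle-\delta_l\qquad\forall y\in X. \tag{9}$$
Each step costs at most $\omega(n\|w_n\|)<\beta_n$, so $F<-\delta_l$ on it. Let $V_l$ consist of $V_{l-1}$, $\zeta_l$ and these steps. This completes the induction.

Put
$$S=\Big\{tv:\ |t|\le1,\ v\in\bigcup\nolimits_lV_l\Big\}.$$
This is a set of moves. It is compact, because $V_l\setminus V_{l-1}$ is finite and its elements have norm at most $\delta_{l-1}/L\to0$.

Inequality (8) holds for every $v\in\bigcup_jV_j$. For $v\in V_{l-1}\cup\{\zeta_l\}$ it follows from (9). For the steps of the $l$-th chain it holds by construction. All remaining $v$ satisfy $\|v\|\le\delta_l/L$, and the Lipschitz bound applies. Thus no feasible move at $x_l$ passes the threshold $\delta_l$, and the concatenated chains form a run of (TDM). Along it $\mu(x_l)>\gamma$.

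Finally, if $\bar x$ were a norm limit point of $\{x_l\}$, then (9) with $y=0$ would give $0\ge\mu(\bar x)\ge\gamma$, which is false. □

In finite dimension b. always holds, since $W$ can be chosen so that no $x$ qualifies. The neighbourhood $W$ matters in infinite dimension too.

**Example 1.** On $\ell_2$ let $\omega(t)=t^2$ and $\mu_s(x)=|x(1)-s|^{3/2}+\|x\|^2$. For $s=0$ the cost is not sufficient: (6) fails when $x$ is a multiple of a distant unit vector and $w$ is a small multiple of the first one. For $s=1$ it is sufficient, since $|\partial_1\mu_1(x)|<1$ keeps $x(1)$ away from $1$. The two functions have the same global smoothness.

### 3.2 The role of the space

Recall that the modulus of smoothness of a norm is
$$\rho(t)=\sup\Big\{\tfrac12\big(\|x+v\|+\|x-v\|\big)-1:\ \|x\|=1,\ \|v\|\le t\Big\}.$$
We use the theorem of Figiel and Pisier that the modulus of smoothness of $L_2(Y)$ is at most a constant times that of $Y$ [13, Theorem 1.e.9].

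**Theorem 3.** *Let $X$ be separable and infinite-dimensional, and let $\omega$ be a cost. The following are equivalent:*

a. *$\omega$ is sufficient for at least one regular function on $X$;*

b. *$X$ has an equivalent norm such that $\rho(t)\le\omega(Ct)$ for some $C$ and all small $t$.*

*Under* b.*, the cost is sufficient for the square of that norm, and all runs converge in norm to its minimizer. If* b. *fails, every regular function admits a run as in the last assertion of Theorem 2.*

*Proof.* Let $|\cdot|$ be as in b. It is uniformly smooth, so $\mu=|\cdot|^2$ is regular. If $x\ne0$ and $\langle\mu'(x),w\rangle=0$, then $|x-w|\ge|x|$, whence
$$|x+w|-|x|\le2|x|\,\rho(|w|/|x|).$$
This gives (6) with $W=X^*$. By Theorem 2, $|z_k|$ decreases to $0$ along every run.

Conversely, let $\omega$ be sufficient for $\mu$, with $\mu(0)=0$. Apply Theorem 2 with $\gamma=1$ and fix $\alpha\in(1,1+\eta)$. The neighbourhood $W$ contains $E^\perp$ for some finite-dimensional subspace $E$. Let $Q:X\to Y=X/E$ be the quotient map, and put
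$$\mu_E(\xi)=\min\{\mu(x):Qx=\xi\}.$$
This function is convex and continuous, has bounded sublevel sets, and satisfies $\mu_E(0)\le0$. The Minkowski functional $j$ of $\{\mu_E\le\alpha\}$ is therefore bounded above and below by positive multiples of the quotient norm. By convexity, $j\le\max\{1,\mu_E/\alpha\}$.

Let $j(\xi)=1$, and let $x$ attain the minimum defining $\mu_E(\xi)$. Then $\mu(x)=\alpha$, $\psi=\mu'(x)\in E^\perp$ and $\langle\psi,x\rangle\ge\alpha$. Given a small $\zeta\in Y$, choose $v$ with $Qv=\zeta$ and $\|v\|\le2\|\zeta\|$. Write $v=sx+w$ with $\langle\psi,w\rangle=0$. Both $|s|$ and $\|w\|$ are $O(\|\zeta\|)$, uniformly in $\xi$. Since
$$x\pm v=(1\pm s)\Big(x\pm\frac w{1\pm s}\Big),$$
inequality (6) gives $j(\xi\pm\zeta)\le(1\pm s)\big(1+\omega(C_1\|\zeta\|)\big)$, with $C_1$ independent of $\xi$. Consequently
$$j(\xi+\zeta)+j(\xi-\zeta)-2j(\xi)\le2\omega(C_1\|\zeta\|).$$

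By homogeneity, the equivalent norm $j(\xi)+j(-\xi)$ on $Y$ has modulus of smoothness at most $\omega(C_2t)$ for small $t$. Now $X$ is isomorphic to $Y\oplus_2\mathbb R^{\dim E}$, which embeds isometrically in $L_2(Y)$. The theorem of Figiel and Pisier gives b. The last assertion follows from Theorem 2. □

We combine this with three classical facts. A space has an equivalent uniformly smooth norm if and only if it is superreflexive [7]. For $1<q\le2$, it has one with $\rho(t)=O(t^q)$ if and only if it has martingale type $q$ [15]. In dimension at least two, every norm satisfies $\rho(t)\ge\sqrt{1+t^2}-1$ [13, Section 1.e]. Since the modulus of a uniformly smooth norm is itself a cost, we obtain the following result.

**Corollary 1.** *Let $X$ be separable and infinite-dimensional.*

i. *Some cost is sufficient for some regular function if and only if $X$ is superreflexive.*

ii. *For $q>1$ and $\kappa>0$, the cost $\kappa t^q$ is sufficient for some regular function if and only if $q\le2$ and $X$ has martingale type $q$. For $\ell_p$ and $L_p[0,1]$, $1<p<\infty$, this means $q\le\min\{p,2\}$.*

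iii. *The zero cost is sufficient for no regular function.*

In Theorem 2 the thresholds are chosen together with the set of moves, and may decrease very fast. In $\ell_p$ the critical exponent is unchanged if geometric thresholds are prescribed in advance.

**Proposition 1.** *Let $X=\ell_p$ with $1<p<\infty$, $\mu=\|\cdot\|^p$, and $\omega(t)=\kappa t^q$ with $q>m:=\min\{p,2\}$. If $\sup_l\delta_{l+1}/\delta_l<1$, there are a set of moves and a run with these thresholds such that $\mu(x_l)\ge\frac12$ for all $l$.*

*Proof.* Split the coordinates into blocks of three. In block $l$ let $e_l=2^{-1/p}(1,1,0)$ and $w_l=(1,-1,1)$. The function $s\mapsto\mu(\alpha e_l+sw_l)$ is even for every $\alpha$, and
$$\mu(\alpha e_l+sw_l)-\alpha^p\asymp|s|^m\qquad(\tfrac14\le\alpha\le2,\ |s|\le1). \tag{10}$$
Here and below, implied constants are independent of $l$. Fix $\theta>0$ with $(1+3\theta)\delta_{l+1}\le\delta_l$ for all $l$. With $m'=m/(m-1)$, fix $r\in(m,q)$ and $\nu>0$ such that $(1-\nu-1/r)m'>1$.

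Take $l_0$ large, and put $x_l=e_{l_0-1}$ for $l<l_0$. For $l\ge l_0$, write $\delta=\delta_l$ and
$$h=\delta^{1/r},\qquad I=\lceil h^m/\delta\rceil,\qquad N=\lceil\delta^{\nu-1}\rceil,\qquad w=w_{l-1}+w_l.$$
Stage $l$ starts at $x_{l-1}=\alpha e_{l-1}$ and has three parts.

a. Visit the points $\alpha_ie_{l-1}+s_iw$, $0\le i\le I$, where $\alpha_i^p=\alpha^p-(1+2\theta)\delta i$ and $s_i\ge0$ is chosen so that $\mu$ equals $\alpha^p-(1+\theta)\delta i$. By (10), $s_i=O(h)$ and $s_I\asymp h$.

b. Visit positive multiples of
$$\big(1-\tfrac iN\big)e_{l-1}+\tfrac iNe_l+(-1)^i\tfrac{s_I}{\alpha_I}w,\qquad 0\le i\le N,$$
scaled so that $\mu$ falls by $2\delta$ at each step. The norm of the displayed vector does not depend on the sign $(-1)^i$. Hence each step has coefficients $O(1/N)$ on $e_{l-1}$ and $e_l$, and a coefficient of modulus $\asymp h$ on $w$.

c. Remove the $w$-component in one step. This lowers $\mu$ by an amount $\asymp h^m$, much larger than $\delta$, and ends at a positive multiple $x_l$ of $e_l$.

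All steps have length $O(h)$ and cost $O(h^q)=o(\delta)$, so they pass the threshold. The stage lowers $\mu$ by $O(\delta^{m/r}+\delta^\nu)$. These amounts are summable, so $\mu\ge\frac12$ throughout if $l_0$ is large.

Let $S$ be the union of the segments $[-v,v]$, where $v$ is one of these steps or $\delta_j^2$ times a coordinate vector of block $j$. It remains to check that no element of $S$ lowers $\mu$ at $x_l$ by more than $\delta_l$, for $l\ge l_0-1$. The earlier stages then end without moving.

Only the component in block $l$ can lower $\mu$ at $x_l$, and a multiple of $w_l$ cannot. The coordinate segments lower it by $O(\delta_l^2)$. The segments from part a. of stage $l+1$ lower it by at most $(1+2\theta+o(1))\delta_{l+1}\le\delta_l$. By (10), those from part b. of stage $j\in\{l,l+1\}$ lower it by at most
$$\sup_{t\ge0}\Big(\frac{Ct}N-\frac{(th)^m}C\Big)=O\big((Nh)^{-m'}\big)=o(\delta_j),$$
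where $N$ and $h$ refer to stage $j$. No other segment has a component along $e_l$. □

**Remark 1.** Like the results of [3], Definition 3 concerns all runs. A particular selection rule may converge with a smaller cost. For instance, by [11], for the squared Hilbert norm and a union of lines $S$, the run that always takes a best move converges with zero cost. We make no claim of necessity for such rules.

## 4 Application to relative optimization

We turn to the model of [12] and [3, Section 4]. At the state $x$, the utility of $y\in D(x)$ is known only through an estimate $\varphi(x,y)$, the true utility is $u(x)=\varphi(x,x)$, and the move costs $c(x,y)\ge0$. The associated problem is (QEP) with
$$F(x,y)=c(x,y)-\varphi(x,y)+\varphi(x,x). \tag{11}$$
In [3, Theorem 5], $-u$ has compact sublevel sets, and triangle inequalities are imposed on $c$ and on the estimation errors. For reversible moves, neither is required.

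**Theorem 4.** *Let $X$ be a reflexive Banach space, $x_0\in X$ and $X_0=\{u\ge u(x_0)\}$. Assume that, for some $\kappa,t,L>0$:*

i. *$u$ is Fréchet differentiable and bounded from above, $X_0$ is bounded, and $-u'$ is bounded on bounded sets and of class $(S)_+$;*

ii. *$\varphi(x,y)\le u(y)+(1-\kappa)c(x,y)$ on $\mathrm{gr}(D)$;*

iii. *$\varphi(x,y)\ge u(x)+\langle u'(x),y-x\rangle-Lc(x,y)$ for $x\in X_0$ and $y\in D(x)$;*

iv. *for $x,y,z\in X_0$ with $y\in D(x)$, there is $z'\in D(z)$ such that*
$$c(z,z')+\|z'-z-t(x-y)\|\le Lc(x,y);$$

v. *$D$ and $\varphi$ are lower semicontinuous, $c$ is upper semicontinuous, and $x\in D(x)$ for all $x$.*

*Then, for every run from $x_0$, the sequence $\{x_l\}$ is relatively compact in norm, and its limit points solve* (QEP) *with $F$ given by* (11)*.*

*Proof.* Put $\mu=-u$. By ii., $F(x,y)\ge\kappa c(x,y)+\mu(y)-\mu(x)$. So (A1) holds with $\kappa c$, and the run stays in $X_0$. Let $B$ bound $\|\mu'\|$ on $X_0$. For $z'$ as in iv., assumption iii. gives
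$$F(z,z')\le\langle\mu'(z),z'-z\rangle+(L+1)c(z,z')\le t\langle\mu'(z),x-y\rangle+L(B+L+1)c(x,y).$$
This is (A2) for (2) with $A=t\mu'$. Since $F$ is upper semicontinuous, Theorem 1 ii. applies. □

**Remark 2.** Suppose that $c(z,z)=0$. Moves whose cost is at least a fixed multiple of their length then satisfy iv. with $z'=z$. Thus a system may combine irreversible moves that pay a first-order cost with reversible moves that pay much less.

**Example 2.** Let $\Omega=(0,1)^n$, $1<p<\infty$, $m=\min\{p,2\}$ and $X=W^{1,p}_0(\Omega)$. Put
$$-u(x)=\int_\Omega\Big(\frac1p|\nabla x|^p+G(x)\Big)-\langle b,x\rangle,$$
where $b\in X^*$ and $G\in C^2(\mathbb R)$ is bounded together with its first two derivatives. The functional $-u$ need not be convex. Its derivative is a compact perturbation of the $p$-Laplacian, hence of class $(S)_+$, and its first-order Taylor remainder is $O(\|v\|^m)$ on bounded sets.

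Let $D(x)$ consist of the points $x+v$, where $v\in X$ is a product of functions of one variable and $\|v\|\le r(x)$. Here $r:X\to[r_0,1]$ is continuous and $r_0>0$. Let $c(x,y)=\epsilon\|y-x\|^m$ with any $\epsilon>0$, and let $\varphi$ be continuous with $|\varphi(x,y)-u(y)|\le\frac12c(x,y)$.

Theorem 4 applies with $t=r_0$ and $z'=z+r_0(x-y)$. Since $m>1$ and the products span a dense subspace, every quasi-equilibrium is a critical point of $u$. Therefore, along every run, the points $x_l$ approach in $W^{1,p}_0(\Omega)$ the set of weak solutions of $-\Delta_px+G'(x)=b$. Each step adds a single product function and leaves all earlier terms unchanged.
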